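# Sub-Gaussian Tail Bounds for Non-Smooth Stochastic Mirror Descent by Waiting

Claude

*Autonomous unpublished manuscript*

## Abstract

At a fixed horizon, the last iterate of Stochastic Mirror Descent inherits the heavy tails of the noise. We show that they disappear if the run may stop a little later. For convex Lipschitz objectives on possibly unbounded domains, we give a stopping rule that reads only the norms of the stochastic gradients. Under finite variance alone, with a constant step size and no truncation or averaging, the stopped iterate attains the optimal rate $\sqrt{\log(1/\delta)/T}$ after at most $4T$ steps in expectation. At the price of a $\log T$ term, the expected number of extra steps can be made constant when the noise has a moment of order $p>4$. The heavy tail reappears in the running time, and we prove that it must. Our lower bounds also show that the moment thresholds $2$ and $4$ are sharp.

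## 1 Introduction

*Stochastic Mirror Descent* (SMD) and its Euclidean instance, *Stochastic Gradient Descent* (SGD), are often run in their plain form: gradients are not truncated, and the last iterate is returned. Eldowa and Paudice (2023) studied the cost of this choice for non-smooth convex objectives under heavy-tailed noise. For the average of the iterates they found a *two-regime* bound, in which the heavy-tailed term decays faster with the horizon $T$ than the sub-Gaussian term. For the last iterate they did not. With a moment of order $p>4$, their last iterate bound at confidence $1-\delta$ has order $\delta^{-2/p}\log(1/\delta)\log(T)/\sqrt T$, and their experiments show a similar separation.

They trace the difficulty to a weighted sum of squared gradient norms, dominated by the most recent steps. The learner can observe this sum. This suggests a question that seems not to have been asked. *Is the heavy tail of the last iterate only a matter of bad timing? If the run is left untouched and we choose only when to stop it, how light can the tail become, and how long must we wait?*

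Let $M^2$ bound the second moment of the stochastic gradients. Call a time *calm* if every trailing average of the squared gradient norms is at most $2M^2$. We show that, with a constant step size $\eta$, stopping at a randomly chosen calm time $\tau>T$ gives $\mathbb E\tau\le 4T$ and, for every $\delta\in(0,1)$,

$$
f(x_\tau)-f^*\le \frac{4B_\psi(x^*,x_1)}{\eta T}+40\,\eta M^2\log\frac{4e}{\delta}
\quad\text{with probability at least }1-\delta .
$$

Here $B_\psi(x^*,x_1)$ is the initial Bregman divergence from a minimizer. This has the form of the bound for the *average* iterate under *sub-Gaussian* noise, but it holds for a single iterate under finite variance.

The main difficulty is that $\tau$ depends on the noise, while neither the noise nor the error is observed. We handle it with a Moreau envelope whose parameter grows after each large gradient (Section 4). This envelope can rise only by a bounded amount in one step, whatever the noise does. We then derive bounds on the error and on the wait, a two-regime bound under a hard deadline, and an extension to the step sizes $\eta/\sqrt t$ (Section 5). Finally, we determine the limits of waiting (Section 6).

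## 2 Related Works

Under *light-tailed noise*, Liu et al. (2023) give tail bounds for the average iterate on unbounded domains. The last iterate was studied by Shamir and Zhang (2013), Harvey et al. (2019), and Liu and Zhou (2024). For standard step sizes these last iterate bounds lose a logarithm of $T$, which special schedules remove (Jain et al., 2021; Zamani and Glineur, 2025). Cesari and Colomboni (2026) remove it for constant step sizes when the sample losses are convex and Lipschitz, with constants that depend on the dimension.

Under *heavy-tailed noise* and at a fixed horizon, plain SGD can suffer a polynomial dependence on $1/\delta$ (Sadiev et al., 2023; Fatkhullin et al., 2025). Even in expectation, the best constant step size gives a worst-case last iterate error of order $\sqrt{\log(T)/T}$ under finite variance (Beretta et al., 2026).

The best last iterate tail bound we know is due to Liu (2026). It attains the optimal rate in the Euclidean setting by combining clipping with linearly decaying step sizes. We obtain the same dependence on $T$ and $\delta$ under finite variance with neither device, for general regularizers. In exchange, our horizon is random. Liu's result also covers infinite variance, and it is sharper when the noise is much smaller than the Lipschitz constant.

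*Stopping rules* based on observable confidence sequences were developed by Aolaritei and Jordan (2025) and Aolaritei et al. (2026). Bonnerjee and Ramdas (2026) build such sequences under finite variance by self-normalization. To our knowledge, these works do not give optimal rates for a single iterate on general convex Lipschitz objectives, nor bounds on the necessary wait.

Several of our tools have precedents. Moreau envelopes serve as potentials in Davis and Drusvyatskiy (2019). Comparison with past points of the run appears in Shamir and Zhang (2013), and excursions from sublevel sets appear in Beretta et al. (2026). Our iteration over levels follows the pattern of John and Nirenberg (1961), and our rule uses the queueing recursion of Lindley (1952).

## 3 Problem Setting

We use the setting of Eldowa and Paudice (2023). Let $\mathcal X$ be a non-empty closed convex subset of a finite-dimensional space with norm $\|\cdot\|$ and dual norm $\|\cdot\|_*$. Let $f:\mathcal X\to\mathbb R$ be convex with minimizer $x^*$, and write $f^*=f(x^*)$ and $F=f-f^*$.

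Queried at $x_t$, the oracle returns $\hat g_t=g_t-\xi_t$ with $g_t\in\partial f(x_t)$. For a filtration $(\mathcal F_t)$, the vectors $x_t$ and $g_t$ are $\mathcal F_{t-1}$-measurable and $\xi_t$ is $\mathcal F_t$-measurable. We write $\mathbb E_t=\mathbb E[\,\cdot\mid\mathcal F_{t-1}]$ and assume $\mathbb E_t\xi_t=0$.

For a regularizer $\psi$, let $B_\psi(x,y)=\psi(x)-\psi(y)-\langle\nabla\psi(y),x-y\rangle$. Given a fixed $x_1\in\mathcal X\cap\operatorname{int}\operatorname{dom}\psi$ and deterministic step sizes $\eta_t>0$, SMD computes

$$
x_{t+1}=\arg\min_{x\in\mathcal X}\ \langle\hat g_t,x\rangle+\frac1{\eta_t}B_\psi(x,x_t).
$$

We abbreviate $B=B_\psi(x^*,x_1)$. The next three assumptions hold throughout Sections 4 and 5.

**Assumption 1.** The function $\psi$ is closed, $1$-strongly convex for $\|\cdot\|$, and differentiable on the non-empty interior of its domain, and $\mathcal X\subseteq\operatorname{dom}\psi$. Either $\mathcal X$ lies in that interior, or $\|\nabla\psi\|_*$ diverges at the boundary of the domain.

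**Assumption 2.** The function $f$ is $G$-Lipschitz, and $\|g_t\|_*\le G$ for all $t$.

**Assumption 3.** For all $t$, $\mathbb E_t\|\xi_t\|_*^2\le\sigma^2$.

We fix any $M\ge G+\sigma$, so that $\mathbb E_t\|\hat g_t\|_*^2\le M^2$. The error bounds for our stopping rules need nothing more. Two further noise models are used for running times and deadlines. When either is invoked, we also take $M\ge G+\phi$.

**Assumption 4.** For some $\theta\ge1$ and $\phi>0$, $\mathbb E_t\exp\big((\|\xi_t\|_*/\phi)^{1/\theta}\big)\le2$ for all $t$.

**Assumption 5.** For some $p\ge2$ and $\phi>0$, $\mathbb E_t\|\xi_t\|_*^p\le\phi^p$ for all $t$.

By a *stopping time* we mean a random time with $\{\tau\le t\}\in\mathcal F_{t-1}$ for all $t$. Thus the decision to return $x_t$ is made before querying it.

Let $d_t(z)=\sqrt{2B_\psi(z,x_t)}$, which is at least $\|x_t-z\|$, and let $y_t=\eta_t\|\hat g_t\|_*$. The standard one-step inequality for mirror descent (see Eldowa and Paudice, 2023, Appendix A) states that, for all $z\in\mathcal X$,

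$$
d_{t+1}(z)^2\le \tilde d_t(z)^2:=d_t(z)^2-2\eta_t\langle\hat g_t,x_t-z\rangle+y_t^2 . \tag{1}
$$

Since $\eta_t|\langle\hat g_t,x_t-z\rangle|\le y_td_t(z)$, the non-negative root $\tilde d_t(z)$ satisfies

$$
|\tilde d_t(z)-d_t(z)|\le y_t,\qquad\text{and so}\qquad d_{t+1}(z)\le d_t(z)+y_t. \tag{2}
$$

## 4 A General Bound

One large gradient can raise $F(x_t)$ by an arbitrary amount. We therefore track a smoothed error, and smooth more after each large gradient.

Fix $\varepsilon>0$ such that $8\eta_tM^2\le\varepsilon$ for all $t$, and let $h=\varepsilon/M^2$. Given a constant $w_1\ge h$, define

$$
w_{t+1}=\max\Big\{w_t-\frac{\eta_t}2,\ h\Big\}+\frac{y_t^2}{\varepsilon},
\qquad
m_t=\min_{z\in\mathcal X}\Big\{F(z)+\frac{d_t(z)^2}{2w_t}\Big\}. \tag{3}
$$

Note that $w_t\ge h\ge8\eta_t$. By strong convexity, the minimum is attained at a unique point $\pi_t$, which is $\mathcal F_{t-1}$-measurable. The following lemma holds along every trajectory.

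**Lemma 1.** For all $t\ge1$:

1. $m_t\le F(x_t)\le m_t+M^2w_t/2$, and $d_t(\pi_t)\le2Mw_t$.
2. $m_{t+1}\le m_t+\varepsilon$.

*Proof.* Write $d=d_t(\pi_t)$, and drop the index $t$ from $w$, $y$ and $\eta$. Taking $z=x_t$ in (3) gives $m_t\le F(x_t)$. Hence

$$
\frac{d^2}{2w}\le F(x_t)-F(\pi_t)\le Md\le \frac{d^2}{2w}+\frac{M^2w}{2},
$$

which proves the first part.

Let $\bar w=\max\{w-\eta/2,h\}$, so that $w/2\le\bar w\le w$ and $w-\bar w\le\eta/2$. By (2) and the Cauchy–Schwarz inequality,

$$
m_{t+1}\le F(\pi_t)+\frac{(d+y)^2}{2(\bar w+y^2/\varepsilon)}\le F(\pi_t)+\frac{d^2}{2\bar w}+\frac\varepsilon2
= m_t+\frac{d^2(w-\bar w)}{2w\bar w}+\frac\varepsilon2 .
$$

Since $d\le2Mw$, the middle term on the right is at most $2\eta M^2\le\varepsilon/4$. ∎

In particular,

$$
w_t\le2h\quad\Longrightarrow\quad F(x_t)\le m_t+\varepsilon, \tag{4}
$$

and the learner can check the condition on the left. The next theorem shows that $m_t$ is large only for an exponentially small fraction of the time.

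**Theorem 1.** For every stopping time $\tau$ and every $u\ge0$,

$$
\mathbb E\sum_{t=1}^\tau\eta_t\,\mathbb I\{m_t>m_1+4u\varepsilon\}\le e^{1-u}\,\mathbb E\sum_{t=1}^\tau\eta_t .
$$

*Proof.* Fix a level $\lambda\ge m_1$. Set $z_t=\pi_t$ if $m_t\le\lambda$, and $z_t=z_{t-1}$ otherwise. Then $z_t$ is $\mathcal F_{t-1}$-measurable and $F(z_t)\le\lambda$. For $z$ with $F(z)\le\lambda$, let $r_t(z)=\sqrt{2w_t(\lambda-F(z))}$.

For $d,r\ge0$, define

$$
H(d,r)=\begin{cases}(d-r^2/d)^2&\text{if }d>r,\\ 0&\text{otherwise.}\end{cases}
$$

This function is non-decreasing in $d$, non-increasing in $r$, and at most $4(d-r)_+^2$. Our potential is $\Psi_t=H(d_t(z_t),r_t(z_t))$.

If $m_t\le\lambda$, then $d_t(\pi_t)\le r_t(\pi_t)$ and $\Psi_t=0$. At time $t+1$, therefore, either the potential vanishes or the comparator is unchanged. In both cases,

$$
\Psi_{t+1}\le H\big(d_{t+1}(z_t),r_{t+1}(z_t)\big). \tag{5}
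$$

We claim that

$$
\mathbb E_t\Psi_{t+1}\le\Psi_t-2\eta_t(m_t-\lambda)_++2\eta_t\varepsilon\,\mathbb I\{m_t>\lambda-\varepsilon\}. \tag{6}
$$

Write $z=z_t$, $d=d_t(z)$, $\tilde d=\tilde d_t(z)$ and $r=r_t(z)$, and drop the index $t$ from $w$, $y$ and $\eta$.

*Case 1: $m_t\le\lambda-\varepsilon$.* Lemma 1 gives $m_{t+1}\le\lambda$, so both sides of (6) vanish.

*Case 2: $\lambda-\varepsilon<m_t\le\lambda$.* Here $z=\pi_t$, so $d\le r$ and $d\le2Mw$. Since $w_{t+1}\ge w-\eta/2$,

$$
r_{t+1}(z)\ge d\sqrt{1-\eta/(2w)}\ge d-\frac{\eta d}{2w}\ge d-\eta M .
$$

By (2) and (5), $\Psi_{t+1}\le4(y+\eta M)^2$. Hence $\mathbb E_t\Psi_{t+1}\le16\eta^2M^2\le2\eta\varepsilon$.

*Case 3: $m_t>\lambda$.* Let $a=\lambda-F(z)\ge0$ and $\Delta=m_t-\lambda>0$, so that $r^2=2wa$. The definition of $m_t$ gives $\Delta\le(d^2-r^2)/(2w)$. Thus $d>r$ and $q:=r^2/d^2\in[0,1)$. Multiplying the bound on $\Delta$ by $q$, and separately using $m_t\le F(x_t)$, we get

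$$
q\Delta\le(1-q)a,\qquad \Delta+a\le F(x_t)-F(z)\le Md. \tag{7}
$$

Let $s=\sqrt{r^2-\eta a}$ and $\tilde q=s^2/d^2\in[0,q]$. Then $r_{t+1}(z)\ge s$, so $\Psi_{t+1}\le H(\tilde d,s)$ by (1) and (5).

The map $v\mapsto v-s^2/v$ is concave on $(0,\infty)$, so it lies below its tangent at $d$. Using also $2d(\tilde d-d)\le\tilde d^2-d^2$ and (2),

$$
\begin{aligned}
\Psi_{t+1}&\le\big((1-\tilde q)d+(1+\tilde q)(\tilde d-d)\big)^2\\
&\le(1-\tilde q)^2d^2+(1-\tilde q^2)(\tilde d^2-d^2)+4y^2\\
&\le(1-\tilde q)^2d^2-2\eta(1-\tilde q^2)\langle\hat g_t,x_t-z\rangle+5y^2 .
\end{aligned}
$$

We have $(1-\tilde q)d=(1-q)d+\eta a/d$ and $\Psi_t=(1-q)^2d^2$. Since $a\le Md$, the first term in the last line is at most $\Psi_t+2\eta(1-q)a+\eta^2M^2$.

By convexity and (7), $\mathbb E_t\langle\hat g_t,x_t-z\rangle\ge\Delta+a>0$. Since $\tilde q\le q$, it follows that

$$
\mathbb E_t\Psi_{t+1}\le\Psi_t-2\eta\big[(1-q^2)(\Delta+a)-(1-q)a\big]+6\eta^2M^2 .
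$$

The bracket equals $(1-q^2)\Delta+q(1-q)a$, which is at least $\Delta$ by (7). As $6\eta^2M^2\le2\eta\varepsilon$, this proves (6).

To conclude, we may assume by monotone convergence that $\tau$ is bounded. Let

$$
N(\lambda)=\mathbb E\sum_{t\le\tau}\eta_t\,\mathbb I\{m_t>\lambda\}.
$$

The variables $\Psi_t$ are non-negative, with $\Psi_1=0$, and they are integrable by (6). Multiplying (6) by $\mathbb I\{t\le\tau\}$, taking expectations and summing over $t$ gives

$$
3\varepsilon N(\lambda+3\varepsilon)\le\mathbb E\sum_{t\le\tau}\eta_t(m_t-\lambda)_+\le\varepsilon N(\lambda-\varepsilon).
$$

Applying this with $\lambda=m_1+(4j+1)\varepsilon$ for $j=0,1,\dots$ yields $N(m_1+4u\varepsilon)\le3^{-\lfloor u\rfloor}N(m_1)$. The theorem follows. ∎

## 5 Last Iterate Analysis

The results of this section are proved in Appendix A. We begin with a constant step size $\eta_t=\eta$. Define

$$
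X_t=\frac{\|\hat g_t\|_*^2}{2M^2},\qquad W_1=0,\qquad W_{t+1}=(W_t+X_t-1)_+ .
$$

Unrolling the recursion gives $W_t=\max_{1\le j\le t}\sum_{s=j}^{t-1}(X_s-1)$. Hence $t$ is calm, in the sense of the introduction, exactly when $W_t=0$.

> **Algorithm 1: SMD stopped at a calm time**
>
> **Input:** step size $\eta$, scale $M$, integers $1\le k\le T$.
>
> 1. Draw $J$ uniformly from $\{1,\dots,k\}$, independently of the run.
> 2. Run SMD unchanged, updating $W_t$ along the way.
> 3. Let $\tau$ be the $J$-th time $t>T$ with $W_t=0$, and return $x_\tau$.

The rule needs no function values and does not depend on $\delta$. Its scale $M$ is the quantity already used to tune the step size. Theorem 1 implies that calm iterates are rarely bad.

**Lemma 2.** For $u\ge1$, call $t$ *$u$-bad* if $t>T$, $t$ is calm, and $F(x_t)>4B/(\eta T)+40\eta M^2u$. For every stopping time $\nu$, the expected number of $u$-bad times $t\le\nu$ is at most $e^{1-u}\,\mathbb E\nu$.

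This leads to our main result.

**Theorem 2.** Under Assumptions 1–3, Algorithm 1 satisfies $\mathbb E\tau\le2(T+k)$. For every $\delta\in(0,1)$, with probability at least $1-\delta$,

$$
f(x_\tau)-f^*\le\frac{4B}{\eta T}+40\,\eta M^2\log\frac{4eT}{k\delta}.
$$

With $k=T$ and the best $\eta$, the bound is at most

$$
26\,M\sqrt{\frac{B\log(4e/\delta)}{T}} .
$$

It has no heavy-tailed term and no factor $\log T$. With $k=1$, the rule is deterministic and stops at the first calm time after $T$. The cost is a term $\log T$, which is added to $\log(1/\delta)$ rather than multiplied by it.

The shape of the noise enters only through the running time.

**Theorem 3.** Algorithm 1 satisfies the following.

(i) Suppose that $P(\|\hat g_t\|_*>r\mid\mathcal F_{t-1})\le\delta/(4T)$ for some $r>0$ and all $t$. Then, with probability at least $1-2\delta$,

$$
\tau\le6T+3(r/M)^2\log(1/\delta).
$$

One may take $(r/M)^2=\log^{2\theta}(8T/\delta)$ under Assumption 4, and $(r/M)^2=(4T/\delta)^{2/p}$ under Assumption 5.

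(ii) Under Assumption 5, for a constant $C$ depending only on $p$,

$$
\mathbb E[\tau-T]\le2k+C\cdot\begin{cases}T^{2-p/2}&\text{if }2\le p<4,\\ \log(eT)&\text{if }p=4,\\ 1&\text{if }p>4.\end{cases}
$$

The quantities $\log^{2\theta}(T/\delta)$ and $(T/\delta)^{2/p}$ form the second regime in the average iterate bounds of Eldowa and Paudice (2023). Here they count iterations instead of error. Both of their noise models have a moment of order $p>4$. In either model, a constant expected number of extra steps therefore removes the heavy tail from the error.

If a deadline must be met, the same idea gives a two-regime bound for a single iterate, with a selection rule that has no parameter. Run SMD up to $x_{2T}$ and let

$$
A_t=\max_{1\le j<t}\frac1{t-j}\sum_{s=j}^{t-1}\|\hat g_s\|_*^2 .
$$

Draw $\hat\tau$ uniformly from the $\lceil T/2\rceil$ indices in $(T,2T]$ with the smallest $A_t$, breaking ties by index.

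**Corollary 1.** With probability at least $1-2\delta$,

$$
f(x_{\hat\tau})-f^*\le\frac{4B}{\eta T}+C\eta\Big(G^2+\phi^2+\frac{\phi^2\Lambda}{T}\Big)\log\frac e\delta .
$$

Here $\Lambda=\log^{2\theta}(eT/\delta)$ under Assumption 4, and $\Lambda=(T/\delta)^{2/p}$ under Assumption 5 with $p>4$. The constant $C$ depends only on $\theta$ or $p$, respectively.

We turn to the anytime step sizes $\eta_t=\eta/\sqrt t$. Early gradients now carry more weight, so the rule must account for the whole past. When a stop is requested at time $T$, compute

$$
V=\sum_{t<T}y_t^2,\qquad v=M^2\sum_{t\le T}\eta_t^2,\qquad S_T=\eta\sqrt T\,\Big(1+\frac Vv\Big).
$$

Then continue the run, with

$$
S_{t+1}=S_t-\frac{\eta_t}2+\frac{y_t^2}{8\eta_TM^2},\qquad \tau=\min\{t\ge T:S_t\le0\}. \tag{8}
$$

**Theorem 4.** Under Assumptions 1–3, the rule (8) satisfies $\mathbb E\sqrt\tau\le5\sqrt T$. For every $\delta\in(0,1)$, with probability at least $1-\delta$,

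$$
f(x_\tau)-f^*\le\frac C{\sqrt T}\Big(\frac B\eta+\eta M^2\log(eT)\log\frac e\delta\Big).
$$

If Assumption 5 holds with $p\ge4$, then also $\mathbb E\tau\le CT$. The constant $C$ is universal.

This is the schedule for which Eldowa and Paudice (2023) analyze the last iterate. Waiting replaces their factors $\log^{2\theta+1}(e/\delta)$ and $\delta^{-2/p}\log(e/\delta)$ by $\log(e/\delta)$. Unlike their factors, ours also multiplies $G^2$.

## 6 Lower Bounds

We now consider SGD with a constant step size $\eta$ and no constraints. The first two results apply to every random time $\tau>T$, even one that knows the objective and the entire trajectory. Proofs are in Appendix B.

**Proposition 1.** Let $p>1$, $G,\phi>0$ and $\delta\in(0,1/8]$. Set $R=\phi\,(T/(4\delta))^{1/p}$, and let $0<\gamma\le\eta GR/2$. There is a $G$-Lipschitz instance on $\mathbb R$, with $x_1=x^*$ and independent noise satisfying $\mathbb E|\xi_t|^p\le\phi^p$, on which every random time $\tau>T$ satisfies

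$$
P\big(F(x_\tau)>\gamma\big)\le\delta
\quad\Longrightarrow\quad
P\Big(\tau>\frac{\eta\phi^2}{4\gamma}\Big(\frac T{4\delta}\Big)^{2/p}\Big)\ge\delta .
$$

In this range of $\gamma$, the product of the error quantile and the running time quantile is at least of order $\eta\phi^2(T/\delta)^{2/p}$. The second regime must therefore appear in one of the two. When this regime dominates and $\phi$ is comparable to $M$, Theorems 2 and 3 with $k=T$ match the product up to a factor $\log^2(e/\delta)$.

The same instance shows that both moment thresholds are sharp.

**Corollary 2.** Fix $K,G,\phi>0$ and $p>1$. Suppose that a rule $\tau>T$ guarantees

$$
P\big(F(x_\tau)>K\eta(G+\phi)^2\log(eT/\delta)\big)\le\delta\quad\text{for all }\delta\in(0,1)
$$

on every $G$-Lipschitz instance with $x_1=x^*$ and $\mathbb E_t|\xi_t|^p\le\phi^p$. Then the following hold, with suprema over these instances.

(i) If $p<2$, then $\sup\mathbb E\tau=\infty$.

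(ii) If $2\le p<4$, then $\sup\mathbb E[\tau-T]\ge c\,T^{2-p/2}/\log^{p/2}(eT)$, where $c>0$ depends only on $K$, $p$ and $G/\phi$.

Thus waiting can replace truncation exactly when $p\ge2$. A bounded expected wait is possible for $p>4$ and impossible for $p<4$. We do not know whether the logarithm in Theorem 3(ii) is needed at $p=4$.

The term $\log(T/k)$ in Theorem 2 is also necessary. This follows from a direct adaptation of a construction of Harvey et al. (2019).

**Proposition 2.** For all integers $T,k\ge1$, there is a noiseless $G$-Lipschitz instance on $\mathbb R^{T+k}$ with $x_1=x^*$ such that

$$
F(x_t)\ge\frac{\eta G^2}8\log\Big(1+\frac T{k+1}\Big)\qquad\text{for all }T<t\le T+k.
$$

By Markov's inequality, every rule with expected wait at most $k/2$ suffers this error with probability at least $1/2$.

Finally, a random horizon does not allow any method to beat the sub-Gaussian rate. The argument is classical. On $[-D,D]$, take $f(x)=\pm\gamma x/D$ with $\gamma/D\le\min\{G,\sigma/2\}$, and let the oracle return independent unbiased answers in $\{-\sigma,\sigma\}$. An output with error below $\gamma$ identifies the sign, and each answer contributes at most $4\gamma^2/(\sigma D)^2$ to the Kullback–Leibler divergence. By Wald's identity and the Bretagnolle–Huber inequality, confidence $1-\delta$ on both instances requires at least $\sigma^2D^2\log(1/(4\delta))/(4\gamma^2)$ queries in expectation. Theorem 2 with $k=T$ is therefore optimal up to a constant when $\sigma$ is comparable to $M$.

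## A Proofs of Section 5

### A.1 Proof of Lemma 2

In (3), take $\varepsilon=8\eta M^2$, so that $h=8\eta$, and take $w_1=\max\{h,\eta T/4\}$. The recursion becomes

$$
w_{t+1}=\max\{w_t,\ h+\eta/2\}+\frac\eta4(X_t-2).
$$

Unrolling it, for $t\ge2$,

$$
w_t=\max\Big\{w_1+\frac\eta4\sum_{s=1}^{t-1}(X_s-2),\ \ h+\frac\eta2+\max_{1\le j<t}\frac\eta4\sum_{s=j}^{t-1}(X_s-2)\Big\}.
$$

If $t$ is calm, then $\sum_{s=j}^{t-1}(X_s-2)\le-(t-j)$ for all $j<t$. If also $t>T$, it follows that $w_t\le h+\eta/4\le2h$. Then (4) gives $F(x_t)\le m_t+\varepsilon$.

Taking $z=x^*$ in (3) gives $m_1\le4B/(\eta T)$. Also, $40\eta M^2u\ge(1+4u)\varepsilon$ for $u\ge1$. Every $u$-bad time therefore has $m_t>m_1+4u\varepsilon$, and Theorem 1 applies. ∎

### A.2 Proof of Theorem 2

If $t+1$ is not calm, then $W_{t+1}=W_t+X_t-1$. Otherwise $W_{t+1}=0\le W_t+X_t$. Summing over $T\le t<n$ and using $W_n\ge0$,

$$
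\#\{t\in(T,n]:t\text{ is not calm}\}\le W_T+\sum_{t=T}^{n-1}X_t\le\sum_{t<n}X_t. \tag{9}
$$

Let $\tau_k$ be the $k$-th calm time after $T$. It is a stopping time, and $\tau\le\tau_k$. For an integer $N>T$, apply (9) with $n=\min\{\tau_k,N\}$. At most $k$ times in $(T,n]$ are calm, $\{t<n\}\in\mathcal F_{t-1}$, and $\mathbb E_tX_t\le1/2$. Therefore

$$
\mathbb E[n-T]\le k+\mathbb EW_T+\tfrac12\,\mathbb E[n-T].
$$

Letting $N\to\infty$,

$$
\mathbb E[\tau_k-T]\le2k+2\,\mathbb EW_T. \tag{10}
$$

Since $\mathbb EW_T\le\sum_{t<T}\mathbb EX_t\le T/2$, we get $\mathbb E\tau_k\le2(T+k)\le4T$.

As $J$ is uniform and independent of the run, Lemma 2 gives

$$
P(\tau\text{ is }u\text{-bad})=\frac1k\,\mathbb E\,\#\{t\le\tau_k:t\text{ is }u\text{-bad}\}\le\frac{4T}k\,e^{1-u}.
$$

Choosing $u=\log(4eT/(k\delta))$ completes the proof. ∎

### A.3 Proof of Theorem 3

(i) Since $\{t<\tau_k\}\in\mathcal F_{t-1}$,

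$$
P\big(\exists\,t<\tau_k:\|\hat g_t\|_*>r\big)\le\frac{\delta}{4T}\,\mathbb E\tau_k\le\delta .
$$

Let $b=r^2/(2M^2)$ and $\bar X_t=\min\{X_t,b\}$. On $[0,1]$ we have $e^{x/2}\le1+2x/3$, so $\mathbb E_t\exp(\bar X_t/(2b))\le\exp(1/(3b))$. By Ville's inequality, with probability at least $1-\delta$,

$$
\sum_{t<n}\bar X_t\le\frac{2n}3+2b\log(1/\delta)\qquad\text{for all }n.
$$

Outside the two failure events, (9) gives $\tau_k\le2T+2\tau_k/3+2b\log(1/\delta)$, which rearranges to the claim. The stated choices of $r$ follow from Markov's inequality and $M\ge G+\phi$.

(ii) By (10), it suffices to bound $\mathbb EW_T$. Let $q=p/2\ge1$ and $Y_t=X_t-\mathbb E_tX_t$. Then $X_t-1\le Y_t-1/2$. Also $\mathbb E_t|Y_t|^q\le1$, because $\mathbb E_tX_t^q\le2^{-q}$.

For each $n\in\{1,2,4,\dots\}$ with $n<2T$, let

$$
Q_n=\max_{0\le i\le\min\{n,T-1\}}\Big|\sum_{t=T-i}^{T-1}Y_t\Big| .
$$

Grouping the lengths $i\in(n/2,n]$ in the formula for $W_T$ gives

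$$
W_T\le\sum_n(Q_n-n/4)_+\le\sum_n(4/n)^{q-1}Q_n^q .
$$

The variable $Q_n$ is at most twice the maximal absolute value of a martingale with at most $n$ increments $Y_t$. The Burkholder–Davis–Gundy inequality therefore gives $\mathbb EQ_n^q\le Cn^{\max\{1,q/2\}}$.

The term indexed by $n$ thus has expectation at most $Cn^{2-q}$ if $q\le2$, and at most $Cn^{1-q/2}$ if $q>2$. Summing over the powers of two proves all three cases. ∎

### A.4 Proof of Corollary 1

We use two bounds from Eldowa and Paudice (2023, Appendix B), with equal weights. In each of the two noise models, with probability at least $1-\delta$,

$$
\sum_{t<2T}\big(\|\xi_t\|_*^2-\mathbb E_t\|\xi_t\|_*^2\big)\le C\phi^2\Big(\sqrt{T\log(e/\delta)}+\Lambda\Big).
$$

In both models we may take $\sigma\le C\phi$, and $\log(e/\delta)\le C\Lambda$. Hence, on this event, $\sum_{t<2T}\|\hat g_t\|_*^2\le T\bar M^2$, where $\bar M\ge G+\sigma$ is deterministic and

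$$
\bar M^2=C'\big(G^2+\phi^2+\phi^2\Lambda/T\big).
$$

Define calm times using $\bar M$ in place of $M$, so that $t$ is calm exactly when $A_t\le2\bar M^2$. On the event above, (9) shows that at most $T/2$ times in $(T,2T]$ are not calm. All candidates for $\hat\tau$ are then calm.

By Lemma 2 with $\nu=2T$, the probability that $\hat\tau$ is $u$-bad is at most $(2/T)\cdot2T\,e^{1-u}$. Taking $u=\log(4e/\delta)$ gives the result. ∎

### A.5 Proof of Theorem 4

**Running time.** Let $\varepsilon=8\eta_TM^2$, $Z_t=y_t^2/\varepsilon$ and $\Gamma_n=\sum_{t=T}^{n-1}\eta_t$. For $t\ge T$, we have $\mathbb E_tZ_t\le\eta_t/8$. For $T\le n\le\tau$, we have $S_n\ge-\eta_T/2\ge-S_T/2$. Hence (8) gives

$$
\Gamma_n\le4S_T+\frac83\sum_{t=T}^{n-1}(Z_t-\mathbb E_tZ_t). \tag{11}
$$

Take $n=\min\{\tau,N\}$. Since $\mathbb EV\le v$, we obtain $\mathbb E\Gamma_n\le8\eta\sqrt T$. Since $\Gamma_n\ge2\eta(\sqrt n-\sqrt T)$, letting $N\to\infty$ gives $\mathbb E\sqrt\tau\le5\sqrt T$.

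If $p\ge4$, then $\mathbb E_t\|\hat g_t\|_*^4\le M^4$. Thus $\mathbb EV^2\le v^2$ by Minkowski's inequality, and $\mathbb E_tZ_t^2\le\eta_T\eta_t/64$. Squaring (11),

$$
\mathbb E\Gamma_n^2\le32\,\mathbb ES_T^2+\eta_T\,\mathbb E\Gamma_n\le C\eta^2T,
$$

which gives $\mathbb E\tau\le CT$.

**Distance at time $T$.** We normalize by the running maximum, as in Eldowa and Paudice (2023), and sum by parts, as in Ivgi et al. (2023). With the convention $0/0=0$, let

$$
D_t=\max_{s\le t}d_s(x^*),\qquad U_n=\sum_{t\le n}\frac{\eta_t\langle\xi_t,x_t-x^*\rangle}{D_t},\qquad U^*=\max_{0\le n<T}|U_n| .
$$

By (1) and $\langle g_t,x_t-x^*\rangle\ge0$, for every $n<T$,

$$
d_{n+1}(x^*)^2\le2B+V+2\sum_{t\le n}D_t(U_t-U_{t-1})\le2B+V+4D_TU^* .
$$

Maximizing over $n$ and rearranging gives $D_T^2\le4B+2V+16(U^*)^2$.

For $n<T$, the conditional variance and the quadratic variation of the martingale $U$ satisfy

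$$
\langle U\rangle_n+[U]_n\le\sum_{t<T}\eta_t^2\big(\sigma^2+\|\xi_t\|_*^2\big)\le2(v+V).
$$

We use the following inequality, the case $\alpha=0$ of Eldowa and Paudice (2023, Proposition 1), which builds on Bercu and Touati (2008). For a square integrable martingale started at zero and all $x,\beta>0$,

$$
P\big(\exists\,n<T:U_n\ge x,\ \langle U\rangle_n+[U]_n\le\beta\big)\le e^{-x^2/(8\beta)} .
$$

Let $I=\lceil\log_2(2/\delta)\rceil$. Apply the inequality to $U$ and $-U$, with $\beta=2^{i+1}v$ and $x^2=8\beta\log(2I/\delta)$, for $i=1,\dots,I$. The total failure probability is at most $\delta$.

By Markov's inequality, $V\le v/\delta$ with probability at least $1-\delta$. In that case some $i\le I$ satisfies $v+V\le2^iv\le2(v+V)$. So, with probability at least $1-2\delta$, we have $(U^*)^2\le32(v+V)\log(2I/\delta)$. By the definition of $S_T$, this implies

$$
\frac{B_\psi(x^*,x_T)}{S_T}\le\frac{C\big(B+v\log(e/\delta)\big)}{\eta\sqrt T}. \tag{12}
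$$

**Error.** Start the recursion (3) at time $T$, with $h=8\eta_T$ and $w_T=S_T+2h$. While $S_t>0$, the maximum in (3) is attained by its first argument. Hence $w_t=S_t+2h$ for $T\le t\le\tau$, and (4) gives $F(x_\tau)\le m_\tau+\varepsilon$. Moreover, $m_T\le B_\psi(x^*,x_T)/S_T$.

Let $n=\lceil25T/\delta^2\rceil$, so that $P(\tau>n)\le\delta$. Apply Theorem 1 conditionally on $\mathcal F_{T-1}$ to the run started at time $T$, with the deterministic horizon $n$. This gives

$$
P\big(\exists\,t\in[T,n]:m_t>m_T+4u\varepsilon\big)\le\frac{e^{1-u}}{\eta_n}\sum_{t\le n}\eta_t\le2n\,e^{1-u}.
$$

Take $u=\log(2en/\delta)$, and combine with (12) and $v\le\eta^2M^2\log(eT)$. The stated bound then holds with probability at least $1-4\delta$. Replacing $\delta$ by $\delta/4$ finishes the proof. ∎

## B Proofs of Section 6

### B.1 Proof of Proposition 1

Let $x_1=0$ and $f(x)=a|x|$, with $a=2\gamma/(\eta R)\le G$. For $t\le T$, let $\xi_t$ equal $R$ or $-R$ with probability $2\delta/T$ each, and $0$ otherwise, independently over $t$. For $t>T$, let $\xi_t=0$. The noise is centered and satisfies $\mathbb E|\xi_t|^p\le\phi^p$.

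Let $\mathcal E$ be the event that exactly one noise term is non-zero. Then

$$
P(\mathcal E)=4\delta(1-4\delta/T)^{T-1}\ge4\delta(1-4\delta)\ge2\delta .
$$

Set $n=R/(2a)=\eta R^2/(4\gamma)$, which is the threshold in the statement. On $\mathcal E$, every $t\in(T,n]$ satisfies

$$
|x_t|\ge\eta R-\eta a(t-1)>\eta R/2,
$$

and hence $F(x_t)>\gamma$. Therefore $P(\tau>n)\ge P(\mathcal E)-P(F(x_\tau)>\gamma)\ge\delta$. ∎

### B.2 Proof of Corollary 2

Apply Proposition 1 with $\gamma=K\eta(G+\phi)^2\log(eT/\delta)$, and let $n=\eta R^2/(4\gamma)$.

(i) The condition $\gamma\le\eta GR/2$ holds for all small $\delta$. Then $\mathbb E\tau\ge\delta n$. For fixed $T$, this has order $\delta^{1-2/p}/\log(eT/\delta)$, which diverges as $\delta\to0$.

(ii) Take $\delta=c\,T^{1-p/2}\log^{-p/2}(eT)$ with $c\le1/8$. Then

$$
R^2=\phi^2(4c)^{-2/p}\,T\log(eT),\qquad \log(eT/\delta)\le\big(4+\log(1/c)\big)\log(eT).
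$$

Since $T\ge\log(eT)$, a sufficiently small $c$ ensures both $\gamma\le\eta GR/2$ and $n\ge2T$, for all $T$. Hence $\mathbb E[\tau-T]\ge\delta T$, as claimed. ∎

### B.3 Proof of Proposition 2

Let $n=T+k$, $b=G/\sqrt2$ and $a_j=b/(2(n-j+1))$. With $(\mathbf e_i)$ the standard basis of $\mathbb R^n$, define

$$
\mathbf v_i=\sum_{j<i}a_j\mathbf e_j-b\,\mathbf e_i,\qquad f(x)=\max\Big\{0,\ \max_{i\le n}\langle\mathbf v_i,x\rangle\Big\}.
$$

Then $\|\mathbf v_i\|_2^2\le b^2(1+\pi^2/24)\le G^2$, and $x_1=0$ is a minimizer.

Let $t\le n$, and suppose the oracle returned $\mathbf v_s$ at every step $s<t$. The $j$-th coordinate of $x_t$ is then $\eta(b-a_j(t-1-j))\ge\eta b/2$ for $j<t$, and zero for $j\ge t$. Consequently $\mathbf v_t$ attains the maximum defining $f(x_t)$, and the oracle may return it at step $t$.

By induction, this describes the run up to time $n$. For $T<t\le n$, we obtain

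$$
F(x_t)\ge\frac{\eta b}2\sum_{j=1}^Ta_j=\frac{\eta G^2}8\sum_{i=k+1}^{T+k}\frac1i\ge\frac{\eta G^2}8\log\Big(1+\frac T{k+1}\Big).
$$

∎
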